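# Optimal Adaptive Step Sizes for Regularized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loopless Local Gradient Descent trains personalized models by tossing a coin between a local gradient step and a step toward the average model. With step sizes fixed in advance, its mean squared error after $K$ iterations is in general at least of order $1/K$. We determine the best rate when each step size lies in the usual stable range and may depend on the past, but not on the coin about to be tossed. For smooth losses the rate is exactly $K^{-4/3}$, under a Polyak-Łojasiewicz condition as well as under strong convexity. For strongly convex losses whose Hessians are Hölder continuous with exponent $s-1\in(0,1]$, it is exactly $K^{-2s(s+1)/(2s+1)}$. The rate saturates at $K^{-12/5}$, which cannot be beaten even for analytic losses. The optimal step sizes are computed from the earlier coins alone, while the lower bounds also cover rules that know the losses and the minimizer.

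## 1 Introduction

In federated learning, $n$ machines train models on their own data and exchange information through a server. When the data differ across machines, it is natural to keep one model per machine and penalize disagreement. Hanzely and Richtárik [7] proposed to minimize
$$F(x)=f(x)+\lambda\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x_i),\qquad \psi(x)=\frac1{2n}\sum_{i=1}^n\|x_i-\bar x\|^2, \tag{1}$$
where $x=(x_i)_{i=1}^n\in\mathbb R^{nd}$ and $\bar x$ is the average of the $x_i$. Their method, Loopless Local Gradient Descent (L2GD), tosses independent coins $\xi_k$ with $\Pr(\xi_k=1)=p$ and $\Pr(\xi_k=0)=q:=1-p$, and sets
$$x^{k+1}=x^k-\alpha_kG(x^k),\qquad G(x^k)=\begin{cases}\nabla f(x^k)/q,&\xi_k=0,\\ \lambda\nabla\psi(x^k)/p,&\xi_k=1.\end{cases} \tag{2}$$

With a constant step size, the iterates in general reach only a neighborhood of the solution. Liu and Zhou [13] showed that varying the step size is enough to remove this error, and named the resulting method L2GDV. For $L$-smooth, strongly convex losses they consider deterministic sequences with
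$$\alpha_k\le\frac1{2\mathcal L},\qquad \mathcal L=\frac1n\max\Big\{\frac{(1+2p)L}{q},\frac{(3-2p)\lambda}{p}\Big\}. \tag{3}$$
Apart from degenerate cases, they prove that mean square convergence holds exactly when $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. They also derive rates for polynomially decaying steps, both in this setting and under a Polyak-Łojasiewicz (PL) condition. None of these rates is faster than $1/K$.

Faster rates are available if the method itself is changed. Control variates [7] and proximal gradient steps [8] give linear convergence for strongly convex losses. For finite sums, reshuffling [5] and designed orderings [14] beat $1/K$ by giving up independent sampling. For stochastic gradient descent (SGD) with independent samples, Nguyen, Nguyen and van Dijk [15] proved a lower bound of order $1/K$ over step size sequences, on an example with Gaussian data. Arjevani [1] showed that the complexity of a finite sum depends on whether the sampled index is revealed. In (2) the index is the coin, and every machine sees it.

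We ask how far the step sizes alone can take the recursion (2). We allow every *predictable* rule, meaning that $\alpha_k$ is chosen before $\xi_k$ is tossed. Each update then remains an unbiased gradient step. This class contains capped versions of Kesten's rule [10] and of delayed AdaGrad [12], and it is the class used in [16] to study almost sure rates of SGD. Our contributions are the following.

- In the non-convex situation, we construct step sizes that depend only on past coins and give the rate $K^{-4/3}$.
- In the convex situation, we obtain $K^{-2s(s+1)/(2s+1)}$ for gradients of Hölder regularity $s\in[1,2]$. For Lipschitz Hessians this is $K^{-12/5}$.
- We prove matching lower bounds for all predictable rules satisfying (3), with no logarithmic gap. The example for $s=2$ is analytic, so further smoothness does not help.

To our knowledge, both the upper and the lower bounds are new. The construction borrows several ideas. Raising the stake until a loss is recovered is the classical doubling system of gambling; see [3] for bold play. Walks that move slowly near a target and quickly away from it were used by Gurel-Gurevich, Peres and Zeitouni [6]. Our cancellation of moments resembles sigma-delta quantization [2], and our corrected iterates follow the perturbed state method of stochastic approximation [11]. Step sizes that depend on coins have appeared within a variance-reduced method [17].

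## 2 Methodology

### 2.1 Problem statement

Fix $0<p<1$ and $0<\lambda<\infty$. Let $(\mathcal F_k)$ be a filtration such that $\xi_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. A *predictable rule* is a sequence of $\mathcal F_k$-measurable step sizes $\alpha_k\ge0$. It is a *coin rule* if $\alpha_k$ is a function of $\xi_1,\dots,\xi_{k-1}$. A coin rule needs no extra model vectors and no extra communication.

Put $\eta_k=1/q$ if $\xi_k=0$ and $\eta_k=-1/p$ if $\xi_k=1$. Then $\mathbb E\eta_k=0$, $\mathbb E\eta_k^2=1/(pq)$, and
$$G(x^k)=\nabla F(x^k)+\eta_kV(x^k),\qquad V=p\nabla f-q\lambda\nabla\psi=p\nabla F-\lambda\nabla\psi. \tag{4}$$
The noise is thus an observed scalar times a vector field. For $s\in[1,2]$ we write
$$\rho=\frac{s(s+1)}{2s+1}\in\Big[\frac23,\frac65\Big].$$

### 2.2 Algorithm: step sizes from a betting game

At iteration $k$ we place a *bet* $\gamma_k>0$, which determines $\alpha_k$. We record a *balance* $M_k$ and a *clock* $t_k$:
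$$M_{k+1}=M_k+\gamma_k\eta_k,\qquad t_{k+1}=t_k+\gamma_k.$$

A *run to the target $z$* repeats the following until $M_k=z$. With $D_k=|M_k-z|$, bet $\gamma_k=pD_k$ if $M_k>z$, and $\gamma_k=qD_k$ if $M_k<z$. We call these bets *bold*. In the first case the target is hit with probability $p$, and otherwise $M_k-z$ is divided by $q$. In the second case the roles of $p$ and $q$ are exchanged.

**Algorithm 1: Hold$(z,\tau)$.** It has parameters $0<h\le m\le\tau$ and starts at balance $0$.

1. Run to $z$.
2. Place $\lceil\tau/h\rceil$ *small* bets of size $\tau/\lceil\tau/h\rceil$. After each one, run to $z$ if $|M-z|\ge m$.
3. Run to $0$.

Holds are combined into stages. The constants $T,\Lambda\ge1$, $\theta\in(0,1/6]$ and $N_0\in\mathbb N$ are fixed in the proofs. For an integer $N\ge N_0\ge\Lambda$, set
$$h=\Lambda/N,\qquad m=h^{\frac{s+1}{2s+1}},\qquad \ell=h^{\frac s{2s+1}},\qquad\text{so that}\quad m\ell=h,\quad m^s=\ell^{s+1}=h^\rho. \tag{5}$$
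Within a stage we count iterations from $1$ and take $M_1=t_1=0$. Define
$$\nu_k=\gamma_kM_k-\frac p2\gamma_k^2\eta_k^2,\qquad I_j(t)=\sum_{k:\,t_{k+1}\le t}\nu_k(t-t_{k+1})^j,\quad j=0,1,2.$$

**Algorithm 2: Stage$(N)$.**

- If $s=1$, perform Hold$(0,T)$ with $\alpha_k=\gamma_k$.
- If $s>1$, use $\alpha_k=\gamma_k/(1+\lambda M_k/n)$ and put $\tau_*=\Lambda\ell^2/m$. Perform $\lceil T/\tau_*\rceil$ cycles of scale $\tau_*$. Continue with cycles of scales $\tau_*/2,\tau_*/4,\dots$, the last scale being the one in $[\Lambda m,2\Lambda m)$.

A *cycle* of scale $\tau$ starting at clock time $t^-$ consists of Hold$(z_1,\tau)$, Hold$(z_2,\tau)$ and Hold$(z_3,\tau)$, where the levels $z_i$ solve
$$I_j(t^-)+\sum_{i=1}^3z_i\int_{(i-1)\tau}^{i\tau}(-t)^j\,dt=0,\qquad j=0,1,2. \tag{6}$$
The stage stops and *fails* just before any bet that would violate one of the following budgets. Otherwise it *succeeds*.

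- (B1) The stage has at most $N$ bets.
- (B2) The sum of $D_k^{s+1}$ over its bold bets is at most $(\Lambda\ell)^{s+1}$.
- (B3) If $s>1$, the sum of $D_k^2$ over the bold bets of each Hold$(z,\tau)$ is at most $\theta m\tau$.

**Algorithm 3: the step size rule.** The rule $\mathcal R_0$ does nothing. The rule $\mathcal R_j$ performs $\mathcal R_{j-1}$ and then Stage$(4^jN_0)$. If this stage fails, it performs $\mathcal R_{j-1}$ once more. By induction, $\mathcal R_j$ uses at most $2\cdot4^jN_0$ iterations. For a horizon $K$, use the largest $j$ with $2\cdot4^jN_0\le K$, or $j=0$ if there is none. All remaining step sizes are zero.

The following heuristic explains (5). Per unit of clock time there are about $h/m^2$ runs, and the largest reaches a distance of about $\ell=h/m$. The nonlinear part of the gradient produces an error $\sum_k\gamma_k|M_k|^s\approx m^s+\ell^{s+1}$, and (5) balances these two terms. For $s>1$ the linear part of the error would be larger, and (6) cancels it.

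## 3 Theoretical Results

We call a function $L$-smooth if its gradient is $L$-Lipschitz, which is the property used in the proofs of [13]. The function $F$ satisfies the PL condition with $\mu>0$ if it attains its minimum $F^*$ and $\|\nabla F\|^2\ge2\mu(F-F^*)$ everywhere. Let $\mathcal X^*$ be its set of minimizers. As in [13], and in the spirit of [4], we measure the noise only there:
$$\sigma^2=\sup_{x\in\mathcal X^*}\mathbb E\|G(x)\|^2.$$
The non-convex result is proved in Appendix A and the convex results in Appendix B.

### 3.1 Convergence results in a non-convex situation

**Assumption 1.** Each $f_i$ is $L$-smooth, $F$ satisfies the PL condition with $\mu>0$, and $\sigma<\infty$.

**Theorem 1.** *Let Assumption 1 hold and let $\bar\alpha>0$. For suitable constants, Algorithm 3 with $s=1$ is a coin rule with values in $[0,\bar\alpha]$, and for every horizon $K\ge1$,*
$$\mathbb E[F(x^{K+1})-F^*]\le C\big(F(x^1)-F^*+\sigma^2\big)K^{-4/3}.$$
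*The constants of the algorithm and $C$ depend only on $\bar\alpha,n,p,\lambda,L,\mu$.*

Since $\bar\alpha$ is arbitrary, the rule can respect each of the step size caps in [13].

### 3.2 Convergence results in a convex situation

**Assumption 2.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex. An exponent $s\in[1,2]$ is given. If $s>1$, each $f_i$ is twice differentiable and $\|\nabla^2f_i(y)-\nabla^2f_i(y')\|\le L_s\|y-y'\|^{s-1}$ for all $y,y'$.

Now $F$ is $\mu/n$-strongly convex and has a unique minimizer $x^*$. The case $s=1$ is the convex setting of [13].

**Theorem 2.** *Let Assumption 2 hold and let $\bar\alpha>0$. For suitable constants depending only on $\bar\alpha,n,p,\lambda,L,\mu,s$, Algorithm 3 is a coin rule with values in $[0,\bar\alpha]$, and for every horizon $K\ge1$,*
$$\mathbb E\|x^{K+1}-x^*\|^2\le C\big(1+\|x^1-x^*\|^2\big)K^{-\frac{2s(s+1)}{2s+1}}.$$
*Here $C$ depends only on the listed parameters and on $L_s$ and $\sigma$.*

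No further information about the problem improves this exponent.

**Theorem 3.** *Let $n\ge2$, $d\ge1$, $L>\mu>0$ and $s\in[1,2]$. There are losses satisfying Assumption 2, a starting point, and constants $c,C>0$ with the following property. For every predictable rule satisfying (3), every $K\ge1$ and every $\epsilon>0$,*
$$\Pr\Big(\min_{k\le K+1}\|x^k-x^*\|\le\epsilon\Big)\le CK\epsilon^{1/\rho}.$$
*In particular,*
$$\mathbb E\min_{k\le K+1}\|x^k-x^*\|^2\ge cK^{-\frac{2s(s+1)}{2s+1}}.$$
*For $s=2$ the losses are real analytic.*

The losses depend neither on the rule nor on $K$. They satisfy Assumption 1 with PL constant $\mu/n$, and $F(x)-F^*\ge\frac\mu{2n}\|x-x^*\|^2$. Hence the exponent in Theorem 1 is optimal too.

## 4 An Example

We describe the losses of Theorem 3 for $d=1$. For $d>1$, add $\frac\mu2$ times the squared norm of the other coordinates and start those coordinates at zero.

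Let $\bar\mu=(L+\mu)/2$ and $\kappa=(1,-1,0,\dots,0)\in\mathbb R^n$. Define
$$\omega(t)=\frac{|t|^s}{1+|t|^s},\qquad g(t)=\bar\mu t-\frac{L-\mu}4\,\omega(t),\qquad f_i(t)=\int_0^{t-\kappa_i/\lambda}g(t')\,dt'-\kappa_it. \tag{7}$$
Since $\omega$ is $2$-Lipschitz, all difference quotients of $g$ lie in $[\mu,L]$. For $s>1$, the derivative $\omega'$ is bounded, $(s-1)$-Hölder near zero, and Lipschitz away from zero. So Assumption 2 holds, and the losses are analytic when $s=2$. The minimizer is $x^*=\kappa/\lambda$. We start at $x^1=(1,\dots,1)$.

Write $e=x-x^*$ and consider the two quantities
$$u=\frac{e_1-e_2}2,\qquad w=\frac1n\sum_{i=1}^ne_i.$$
Initially $u=-1/\lambda$ and $w=1$. For a step size $\alpha$ satisfying (3), put $\beta=\alpha/n$, $a=\beta/q$ and $b=\beta/p$. Then
$$aL\le\frac1{2+4p},\qquad b\lambda\le\frac12. \tag{8}$$
A local step sends $(u,w)$ to $(u_+,w_+)$, and an averaging step sends it to $(u_-,w)$, where
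$$u_+=(1-a\vartheta)u+a\quad\text{for some }\vartheta\in[\mu,L],\qquad u_-=(1-b\lambda)u-b. \tag{9}$$
Both maps preserve the bound $|u|\le U:=\max\{1/\mu,1/\lambda\}$. Since $\max\{|e_1|,|e_2|\}\ge|u|$, we also have
$$w_+=(1-a\bar\mu)w+\frac{a(L-\mu)}{4n}\sum_i\omega(e_i)\ \ge\ (1-a\bar\mu)w+2\zeta a|u|^s,\qquad\zeta=\frac{L-\mu}{8n(1+U^s)}. \tag{10}$$
In particular $w$ stays positive. The coins move $u$, and a deviation of $u$ of either sign pushes $w$ upward. No choice of signs can cancel this effect.

For comparison, the familiar barrier for deterministic step sizes (see [15]) holds on the same example.

**Proposition 4.** *For the losses (7), there is $c>0$ such that every deterministic nonnegative sequence satisfying (3) has $\mathbb E\|x^{K+1}-x^*\|^2\ge c/K$ for all $K\ge1$.*

## 5 Conclusion

Letting the step sizes of L2GDV depend on past coins lowers the number of iterations needed for mean squared error $\epsilon$ from order $\epsilon^{-1}$ to order $\epsilon^{-3/4}$. For strongly convex losses with Lipschitz Hessians it falls to order $\epsilon^{-5/12}$. Within the range (3), no predictable rule does better. Our rules use the horizon $K$, and the bounds are sharp in $K$ only. We have not optimized the dependence on the condition number.

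## Appendix A. Proof of Results in the Non-convex Situation

We first analyze the betting game, then reduce the theorems to a property of a single stage. Throughout, $\varepsilon=10^{-3}$, and $C$ may change from line to line. "For large $N$" means for $N\ge N_0$, where $N_0$ is chosen last. The subscript "end" denotes the value when a stage stops.

### A.1 General analysis of holds and stages

**Lemma 1.** *Consider Hold$(z,\tau)$ without budgets. With $C$ depending only on $p$, the following hold.*

*(a) For $r\ge2$ and $y>0$,*
$$\mathbb E\min\Big\{1,\ y^{-r}\sum_{\rm bold}D_k^r\Big\}\le\frac{C(|z|+m+\tau h/m)}y.$$

*(b) On every initial segment of the hold, $\sum_{\rm bold}\gamma_k\le m^{-1}\sum_{\rm bold}D_k^2+Cm$.*

*(c) The expected number of bets is at most $C\tau/h$.*

*Proof.* A run started at distance $D>0$ places bets at distances $D,D/p',\dots,D/p'^J$, where $p'\in\{p,q\}$ and $\Pr(J\ge j)=p'^j$. Hence $\sum D_k\le CDp'^{-J}$, and $\Pr(\sum D_k>x)\le CD/x$ for all $x>0$. Using $\sum D_k^r\le(\sum D_k)^r$, we get for this run
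$$\mathbb E\min\Big\{1,y^{-r}\sum D_k^r\Big\}\le\int_0^1\frac{CD}{yt^{1/r}}\,dt\le\frac{2CD}y.$$
Since $\min\{1,\cdot\}$ is subadditive, it remains to sum the starting distances of the runs.

The first and last runs contribute at most $2|z|+m$. In step 2, a small bet $\gamma$ increases $\mathbb E(M-z)^2$ by $\gamma^2/(pq)$, and a run started at distance $D$ decreases $(M-z)^2$ by $D^2$. The runs of step 2 therefore satisfy $\mathbb E\sum D^2\le\tau h/(pq)$. Each has $D\ge m$, so $\mathbb E\sum D\le\tau h/(pqm)$. This proves (a).

A bold bet with $D_k\ge m$ has $\gamma_k\le D_k^2/m$. Distances below $m$ occur only in the first and last runs, where they form geometric progressions. This proves (b). Finally, there are at most $\lceil\tau/h\rceil+2$ runs, each of bounded conditional expected length, which gives (c). ∎

**Lemma 2.** *Let $S:\mathbb R^{nd}\to[0,\infty)$ and $\Sigma\ge0$. Suppose that for all $N\ge N_0$, Stage$(N)$ fails with probability at most $\varepsilon$. Suppose also that it maps every starting point $x$ to a point $x'$ with*
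$$S(x')\le2S(x)+\Sigma\quad\text{always},\qquad S(x')\le\varepsilon S(x)+\Sigma N^{-\rho}\quad\text{on success}. \tag{11}$$
*Then Algorithm 3 satisfies $\mathbb ES(x^{K+1})^2\le(8N_0/K)^{2\rho}\big(S(x^1)^2+4\Sigma^2\big)$.*

*Proof.* Let $A=16^\rho\le28$. We claim that $\mathcal R_j$, started at any $x$, ends with $\mathbb ES^2\le A^{-j}X$, where $X=S(x)^2+4\Sigma^2$. This is clear for $j=0$.

Assume the claim for $j-1$, and let $S_1$ be the value of $S$ after the first call of $\mathcal R_{j-1}$. Then $\mathbb ES_1^2\le A^{1-j}X\le X$. By (11), success of the next stage contributes to $\mathbb ES^2$ at most
$$2\varepsilon^2A^{1-j}X+2\Sigma^2A^{-j}.$$
Failure depends only on the coins of that stage, so it is independent of $S_1$. By (11) and the claim for the second call of $\mathcal R_{j-1}$, it contributes at most
$$\varepsilon A^{1-j}\big(8\,\mathbb ES_1^2+6\Sigma^2\big)\le10\varepsilon A^{1-j}X.$$
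The total is at most $(12\varepsilon A+\frac12)A^{-j}X\le A^{-j}X$, which proves the claim. The index used for the horizon $K$ satisfies $4^j\ge K/(8N_0)$, and the lemma follows. ∎

### A.2 Deriving the convergence rate

*Proof of Theorem 1.* Take $T=\max\{1,4\mu^{-1}\log(1/\varepsilon)\}$. By Lemma 1(a), Lemma 1(c) and Markov's inequality, a stage fails with probability at most
$$\frac{C(m+T\ell)}{\Lambda\ell}+\frac{CT}{hN}\le\frac{CT}\Lambda,$$
where $C$ depends only on $p$. Fix $\Lambda$ so that this is at most $\varepsilon$. From now on, constants may depend on the parameters listed in the theorem.

Small bets have $|M_k|,\gamma_k\le m$, and bold bets have $\gamma_k\le|M_k|=D_k$. By (B2) and $\ell^2=m$, every outcome satisfies
$$|M_k|,\ |M_{\rm end}|,\ \gamma_k\le C\ell,\qquad\sum_k\gamma_k(|M_k|+\gamma_k)\le Cm. \tag{12}$$
In particular $\alpha_k\le\bar\alpha$ for large $N$.

Let $S=\sqrt{F-F^*}$ and $L_F=(L+\lambda)/n$. Both $\nabla F$ and $V$ are $L_F$-Lipschitz. Smoothness gives $\|\nabla F\|\le\sqrt{2L_F}\,S$, and hence
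$$S(x+e)^2\le\big(S(x)+\sqrt{L_F/2}\,\|e\|\big)^2.$$
So $S$ is Lipschitz. For $\gamma\le1/L_F$, the descent inequality and the PL condition give
$$S(y-\gamma\nabla F(y))\le(1-\mu\gamma/2)S(y). \tag{13}$$
A smooth PL function satisfies $F(x)-F^*\ge\frac\mu2\operatorname{dist}(x,\mathcal X^*)^2$ by [9, Theorem 2]. On $\mathcal X^*$, (4) gives $\|V\|^2=pq\,\mathbb E\|G\|^2\le\sigma^2$. Therefore
$$\|V(x)\|+\|\nabla F(x)\|\le C(\sigma+S(x)). \tag{14}$$

Define the corrected iterate $y_k=x^k+M_kV(x^k)$. By (12), (14) and the Lipschitz property of $S$, for large $N$ we have $S(x^k)\le S(y_k)+\frac12(\sigma+S(x^k))$. That is,
$$S(x^k)\le2S(y_k)+\sigma. \tag{15}$$
By (4),
$$y_{k+1}=y_k-\gamma_k\nabla F(x^k)+M_{k+1}\big(V(x^{k+1})-V(x^k)\big).$$
Together with (14) and (15), this yields
$$\|y_{k+1}-y_k+\gamma_k\nabla F(y_k)\|\le C\gamma_k(|M_k|+\gamma_k)(\sigma+S(y_k)).$$
Since $|M_k|+\gamma_k\le C\ell$, (13) now shows that for large $N$,
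$$S(y_{k+1})\le(1-\mu\gamma_k/4)S(y_k)+C\sigma\gamma_k(|M_k|+\gamma_k).$$
Iterating and using (12), a stage started at $x$ satisfies
$$S(y_{\rm end})\le e^{-\mu t_{\rm end}/4}S(x)+C\sigma m.$$

On success, $t_{\rm end}\ge T$ and $M_{\rm end}=0$, so $y_{\rm end}$ is the final iterate. On failure we use (15). Since $m=(\Lambda/N)^{2/3}$, both parts of (11) hold with $\Sigma=C\sigma$ and $\rho=2/3$. Lemma 2 completes the proof. ∎

## Appendix B. Proof of Results in the Convex Situation

For $s=1$, Theorem 2 follows from Theorem 1, because $F$ is smooth and $\mu/n$-strongly convex. In B.1 and B.2 we assume $1<s\le2$.

### B.1 Moment analysis

**Lemma 3.** *Given $T\ge1$, one can choose $\theta$ and $\Lambda$ so that, for large $N$, Stage$(N)$ fails with probability at most $\varepsilon$. With $C$ depending only on $p,s,T$, every outcome satisfies*
$$t_{\rm end}\le12T,\qquad |M_k|,\ |M_{\rm end}|,\ \gamma_k\le C\ell,\qquad\sum_k\gamma_k(|M_k|+\gamma_k)^s\le Cm^s. \tag{16}$$
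*On success we also have $M_{\rm end}=0$, $t_{\rm end}\ge T$, and*
$$|I_0(t_{\rm end})|+|I_1(t_{\rm end})|+\sup_{t\le t_{\rm end}}|I_2(t)|\le Cm^s. \tag{17}$$

*Proof.* We have $\tau_*=\Lambda m^{(s-1)/(s+1)}\ge\Lambda m^{1/3}$. For large $N$, $2\Lambda m\le\tau_*\le1$. The scales of all cycles then sum to at most $3T$, and there are at most $2T/\tau_*+\log_2(1/m)$ cycles. In Steps 1 and 2, constants depend only on $p$.

*Step 1: the levels stay of order $m$.* A polynomial of degree at most two with zero integral over three disjoint open intervals has three roots, so it vanishes. Hence (6) is uniquely solvable. By scaling, there is an absolute constant $c_0$ such that
$$\bar z:=\max_i|z_i|\le c_0\max_j|I_j(t^-)|\,\tau^{-j-1}. \tag{18}$$

Every scale is at least $\Lambda m$. So if $\Lambda\ge C/\theta$, then $h\le m\le\theta\tau$. Moreover, by Lemma 1(b) and (B3), the bold bets of a cycle have total size at most $6\theta\tau$. A cycle, completed or not, thus takes clock time at most $4\tau$.

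Suppose the cycle is completed at time $t^+$. For $j\le2$ let $P(t)=((t^+-t)/\tau)^j$. On $[t^-,t^+]$ we have $|P|\le16$ and $|P'|\le8/\tau$. Expanding $P$ in powers of $t^--t$ and using (6) gives
$$\tau^{-j}I_j(t^+)=\sum_{k\in\text{cycle}}\nu_kP(t_{k+1})-\sum_{i=1}^3z_i\int_{t^-+(i-1)\tau}^{t^-+i\tau}P(t)\,dt.$$
We estimate the right side in three parts.

- A bold bet has $|\nu_k|\le\gamma_k\bar z+CD_k^2$. These bets contribute at most $C\theta(\bar z+m)\tau$.
- A small bet of the $i$-th hold has $|\nu_k-z_i\gamma_k|\le Cm\gamma_k$. Replacing each such $\nu_k$ by $z_i\gamma_k$ costs at most $Cm\tau$.
- Over the small bets of the $i$-th hold, $\sum\gamma_kP(t_{k+1})$ is a Riemann sum for the $i$-th integral. Its mesh is at most $\theta\tau$ and its nodes are shifted by at most $6\theta\tau$. Its error is therefore at most $C\theta\tau$.

It follows that, for some $C_1=C_1(p)$,
$$|I_j(t^+)|\le C_1(m+\theta\bar z)\tau^{j+1}. \tag{19}$$
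The next scale is at least $\tau/2$. By (18), the next levels are at most $8c_0C_1(m+\theta\bar z)$ in absolute value. Set $Z=16c_0C_1$ and $\theta=\min\{1/6,1/Z\}$. The first cycle has levels zero, so by induction $\bar z\le Zm$ in every cycle that is started.

*Step 2: the failure probability.* Apply Lemma 1 to each hold that is started, conditionally on the past. If a budget interrupts a hold, we extend it to completion for this estimate. Recall that $h/m=\ell$.

Budget (B1) causes failure with probability at most $CT/(hN)=CT/\Lambda$.

Since $\ell\ge m^{2/3}$ and $\tau_*\ge m^{1/3}$, the number of holds times $m$ is at most $CT\ell$. So (B2) causes failure with probability at most
$$\sum_{\rm holds}\frac{C(m+\tau\ell)}{\Lambda\ell}\le\frac{CT}\Lambda.$$

Budget (B3) causes failure with probability at most $C\sum_{\rm holds}\big(\sqrt{m/\tau}+\ell\sqrt{\tau/m}\big)$. The decreasing scales contribute geometric sums, so this is at most
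$$C\Big(T\sqrt m\,\tau_*^{-3/2}+\Lambda^{-1/2}+\frac{T\ell}{\sqrt{m\tau_*}}\Big)\le CT\Lambda^{-1/2}.$$
Fix $\Lambda$ so large that the three bounds sum to at most $\varepsilon$.

*Step 3: the bounds.* Constants may now depend on $\Lambda$ and $T$. Step 1 gives $t_{\rm end}\le12T$. Small bets have $|M_k|+\gamma_k\le Cm$. Bold bets have $\gamma_k\le D_k$ and $|M_k|\le Zm+D_k$. So (B2) and $\ell^{s+1}=m^s$ give (16). The claims $M_{\rm end}=0$ and $t_{\rm end}\ge T$ on success are clear.

The last scale is below $2\Lambda m$. On success, (19) therefore gives $|I_0(t_{\rm end})|+|I_1(t_{\rm end})|\le Cm^2\le Cm^s$.

In a cycle of scale $\tau$ we have $\sum|\nu_k|\le Cm\tau$ and $|I_j(t^-)|\le Cm\tau^{j+1}$. Expanding $(t-t_{k+1})^2$ around $t^-$ shows that, throughout the cycle,
$$|I_2(t)|\le Cm\tau_*^3\le Cm^{1+3(s-1)/(s+1)}\le Cm^s.$$
The last inequality uses $s\le2$. This proves (17). ∎

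### B.2 Deriving rates of convergence

*Proof of Theorem 2.* Apply Lemma 3 with $T=\max\{1,2n\mu^{-1}\log(1/\varepsilon)\}$. For large $N$, (16) gives
$$\gamma_k/2\le\alpha_k\le2\gamma_k\le\min\{\bar\alpha,1/(2\mathcal L)\}.$$

Consider two trajectories of a stage driven by the same coins. They use the same step sizes. An averaging step does not increase their distance, and a local step multiplies it by at most $1-\mu\alpha_k/(nq)$. On success,
$$\sum_{k:\,\xi_k=0}\frac{\gamma_k}q=\sum_k\gamma_k(1+p\eta_k)=t_{\rm end}+pM_{\rm end}\ge T,$$
so the distance is multiplied by at most $\varepsilon$. To verify (11) for $S(x)=\|x-x^*\|$, it thus suffices to study the trajectory started at $x^*$. We must show that it ends within $C$ of $x^*$ always, and within $Cm^s$ on success.

Let $Q$ be the orthogonal projection $Qx=(x_i-\bar x)_i$, and put $\lambda'=\lambda/n$. Then $V(x)=p\nabla F(x)-\lambda'Qx$. The vector $v=V(x^*)=-\lambda'Qx^*$ satisfies $Qv=v$ and $\|v\|\le\sigma$. With $y_k=x^k-x^*+M_kv$, we obtain
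$$V(x^k)=p\nabla F(x^k)+(1+\lambda'M_k)v-\lambda'Qy_k.$$
Write $\Delta y_k=y_{k+1}-y_k$, and similarly for other sequences. Because $\alpha_k(1+\lambda'M_k)=\gamma_k$, the multiples of $v$ cancel exactly:
$$\Delta y_k=-\alpha_k(1+p\eta_k)\nabla F(x^k)+\alpha_k\eta_k\lambda'Qy_k. \tag{20}$$
Hence $\|\Delta y_k\|\le C\gamma_k(\|y_k\|+|M_k|)$. Since $y_1=0$, Gronwall's inequality, Hölder's inequality and (16) give
$$\|y_k\|\le C\sum_j\gamma_j|M_j|\le Cm$$
up to the end of the stage. In particular the trajectory stays within $C$ of $x^*$. Also, the numbers $\delta_k=\|y_k\|+|M_k|+\gamma_k$ are bounded and satisfy
$$\sum_k\gamma_k\delta_k^s\le Cm^s. \tag{21}$$

Let $H=\nabla^2F(x^*)$ and $B=pH-\lambda'Q$. We have
$$\nabla F(x^k)=Hy_k-M_kHv+O(\delta_k^s),\qquad\alpha_k=\gamma_k(1+O(\delta_k)),\qquad\delta_k^2=O(\delta_k^s).$$
Substituting into (20) gives
$$\Delta y_k=-\gamma_kHy_k-\Delta M_k\,By_k+(\gamma_kM_k+pM_k\Delta M_k)Hv+O(\gamma_k\delta_k^s).$$
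Now put $\tilde y_k=y_k+M_kBy_k-\frac p2M_k^2Hv$. Then
$$\begin{aligned}\Delta\tilde y_k&=\Delta y_k+\Delta M_k\,By_k+M_{k+1}B\Delta y_k-\Big(pM_k\Delta M_k+\frac p2(\Delta M_k)^2\Big)Hv\\&=-\gamma_kHy_k+\nu_kHv+O(\gamma_k\delta_k^s).\end{aligned}$$
Since $y_k=\tilde y_k+O(\delta_k^2)$ and $\|(I-\gamma_kH-e^{-\gamma_kH})\tilde y_k\|\le C\gamma_k^2\delta_k$, this becomes
$$\tilde y_{k+1}=e^{-\gamma_kH}\tilde y_k+\nu_kHv+O(\gamma_k\delta_k^s).$$
The matrices $e^{-\gamma_kH}$ are contractions and $\tilde y_1=0$. By (21),
$$\tilde y_{\rm end}=\sum_k\nu_k\varphi(t_{k+1})+O(m^s),\qquad\varphi(t)=e^{-(t_{\rm end}-t)H}Hv.$$
Taylor's formula at $t_{\rm end}$, with integral remainder, gives
$$\sum_k\nu_k\varphi(t_{k+1})=\sum_{j=0}^2\frac{(-1)^j}{j!}\varphi^{(j)}(t_{\rm end})I_j(t_{\rm end})-\frac12\int_0^{t_{\rm end}}\varphi'''(t)I_2(t)\,dt.$$
The function $\varphi$ and its first three derivatives are bounded by $C$ on $[0,t_{\rm end}]$. On success, (17) shows that the right side is $O(m^s)$. Also $M_{\rm end}=0$, so $\tilde y_{\rm end}$ is the final iterate minus $x^*$.

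As $m^s=(\Lambda/N)^\rho$, this verifies (11). Lemma 2 completes the proof. ∎

### B.3 Lower bound for predictable step sizes

Let $s\in[1,2]$ and use the notation of Section 4. We construct a function comparable to $w^{-1/\rho}$ whose expectation grows by at most a constant per iteration.

Put $\Gamma_0=1+3/(1+4p)$. Then $p+q\Gamma_0=(4+p)/(1+4p)$ lies strictly between $1$ and $1/p$. We can therefore fix $r<1$ with
$$p<r,\qquad r(p+q\Gamma_0)<1. \tag{22}$$
Let $\chi(t)=1-\frac2\pi\arctan t$ for $t\ge0$. It decreases from $1$ to $0$ and satisfies
$$\chi'(t)=-\frac2{\pi(1+t^2)},\qquad0\le-t\chi'(t)\le\chi(t),\qquad0\le\chi''(t)\le2\min\{t,1\}\le2t^{s-1}.$$

In this subsection the two scales are functions of $w>0$, namely $m=w^{1/s}$ and $\ell=w^{1/(s+1)}$. Thus $m\ell=w^{1/\rho}$, and $m/\ell\to0$ as $w\to0$. For a constant $c\in(0,1]$ chosen below, define
$$t(u)=\frac{c\sqrt{u^2+m^2}}\ell,\qquad\phi(u)=r+(1-r)\chi(t(u)),\qquad\Phi(u,w)=\frac{\phi(u)}{m\ell}.$$
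The function $\phi$ is even, decreasing in $|u|$, and $1/\ell$-Lipschitz. Its values lie in $[r,1]$.

**Lemma 4.** *There are $c$ and $C$ such that, from every state with $|u|\le U$ and $w>0$, one iteration with any step size satisfying (3) increases $\Phi$ by at most $C$ in expectation.*

*Proof.* We have $\partial\log t/\partial\log w\in[-\frac1{s+1},\frac1s-\frac1{s+1}]$ and $\partial\log\phi/\partial\log t\in[-1,0]$. Hence
$$\frac{\partial\log\Phi}{\partial\log w}\in\Big[-\frac2s,-\frac1s\Big]\subset\Big[-2,-\frac12\Big]. \tag{23}$$
Let $\Gamma=\Phi(u_+,w_+)/\Phi(u_+,w)$. By (8), (10) and (23),
$$\Gamma\le(1-a\bar\mu)^{-2}\le\min\{\Gamma_0,\ 1+6a\bar\mu\}. \tag{24}$$

From here on, $m$, $\ell$ and $\phi$ are taken at the current value of $w$. The expected increase of $\Phi$ is $\Xi/(m\ell)$, where
$$\Xi=q\Gamma\phi(u_+)+p\phi(u_-)-\phi(u).$$
We must show that $\Xi\le Cm\ell$. Since $\Xi\le\Gamma_0$, it suffices to do so for $w$ below a fixed positive threshold.

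Let $\Delta=\mathbb E\phi(u+\beta\eta)-\phi(u)$, where $\eta$ has the law of $\eta_k$. By (9) and the Lipschitz bound on $\phi$,
$$\Xi\le\Delta+(L+\lambda)\beta|u|/\ell+q(\Gamma-1)\phi(u_+). \tag{25}$$
Fix $A\ge1$ with $\zeta A^s\ge\bar\mu$, and fix $Z>0$ with $(1+Z)^{-1/2}\le r-p$. Put $z=\zeta\beta|u|^s/w$. If $|u|\ge Am$, then (10) gives $w_+\ge(1+z)w$, and (23) gives $\Gamma\le(1+z)^{-1/2}$. There are five cases.

*Case 1: $|u|\ge Am$ and $z\ge Z$.* Then $\Xi\le(r-p)+p-r=0$.

*Case 2: $|u|\ge Am$ and $z<Z$.* The last term of (25) is at most $-c_1z$, where $c_1=\frac12qr(1+Z)^{-3/2}$. The middle term is at most $(L+\lambda)zm/(\zeta\ell)$, which is at most $c_1z/2$ for small $w$.

If $\beta\ge2|u|$, then $|u+\beta\eta|\ge|u|$ for both values of $\eta$, so $\Delta\le0$. If $\beta<2|u|$, then between $u$ and $u+\beta\eta$ we have $t\le C_p|u|/\ell$, where $C_p$ denotes constants depending only on $p$. Since $t$ is convex and $\chi'<0$,
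$$\phi''=(1-r)\big(\chi''(t)\,t'^2+\chi'(t)\,t''\big)\le2t^{s-1}c^2/\ell^2.$$
Taylor's formula and $\mathbb E\eta=0$ give
$$\Delta\le C_pc^2\beta^2|u|^{s-1}/\ell^{s+1}\le2C_pc^2z/\zeta.$$
We now fix $c$ so small that this is at most $c_1z/2$. Then $\Xi\le0$.

In the remaining cases $|u|<Am$, so $t(u)\to0$ and $\phi(u)\to1$ uniformly as $w\to0$. By (24) and (25), for small $w$,
$$\Xi\le\Delta+C\beta. \tag{26}$$
Using (22), fix $R$ with $(p+q\Gamma_0)\big(r+\chi(cR/2)\big)<1$.

*Case 3: $|u|<Am$ and $\beta\ge R\ell$.* For small $w$, (9) gives $|u_\pm|\ge\beta-|u|\ge R\ell/2$. Hence
$$\Xi\le(p+q\Gamma_0)\big(r+\chi(cR/2)\big)-\phi(u),$$
which is negative for small $w$.

*Case 4: $|u|<Am$ and $(4A+2)m\le\beta<R\ell$.* For both values of $\eta$,
$$t(u+\beta\eta)-t(u)\ge\frac{c(\beta-(2A+1)m)}\ell\ge\frac{c\beta}{2\ell}.$$
For small $w$ we have $t(u)+c\beta/(2\ell)\le1+R$, and $\chi'$ is bounded away from zero on $[0,1+R]$. So $\Delta\le-c_2\beta/\ell$ for a constant $c_2>0$. By (26), $\Xi\le0$ for small $w$.

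*Case 5: $|u|<Am$ and $\beta<(4A+2)m$.* All points between $u$ and $u+\beta\eta$ are $O(m)$. At these points $t\le1$ for small $w$, and $t''\ge c_3/(m\ell)$ for a constant $c_3>0$. Thus
$$\phi''\le\frac2{\ell^2}-\frac{(1-r)c_3}{\pi m\ell}.$$
The negative term dominates because $m/\ell\to0$. Taylor's formula gives $\Delta\le-c_4\beta^2/(m\ell)$ with $c_4>0$. By (26),
$$\Xi\le C\beta-\frac{c_4\beta^2}{m\ell}\le\frac{C^2}{4c_4}\,m\ell.$$

All the thresholds on $w$ are independent of the state and of $\beta$. This proves the lemma. ∎

*Proof of Theorem 3.* Take the losses (7). Since $\alpha_k$ is predictable, Lemma 4 applies conditionally on $\mathcal F_k$. Initially $\Phi\le1$, so $\mathbb E\Phi\le1+CK$ after $K$ iterations. As $\Phi\ge rw^{-1/\rho}$ and $\|x-x^*\|\ge w$, we obtain
$$\mathbb E\|x^{K+1}-x^*\|^{-1/\rho}\le CK \tag{27}$$
for every predictable rule satisfying (3), with $C$ independent of the rule.

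Given a rule and $\epsilon>0$, set all step sizes to zero from the first $k$ with $\|x^k-x^*\|\le\epsilon$. The modified rule is again predictable and satisfies (3). Markov's inequality and (27) for this rule give the first assertion. Choosing $\epsilon$ with $CK\epsilon^{1/\rho}=1/2$ gives the second. ∎

### B.4 Lower bound for deterministic step sizes

*Proof of Proposition 4.* Let $u_k$ be the value of $u$ at $x^k$, and put $\beta_k=\alpha_k/n$ and $Y_k=\mathbb Eu_k^2$. By (9), $u_{k+1}=u_k+\beta_k(\eta_k-\vartheta_ku_k)$ for some random $\vartheta_k\in[0,C]$. We have $(\eta_k-\vartheta_ku_k)^2\ge\eta_k^2/2-\vartheta_k^2u_k^2$ and $\mathbb E\eta_k^2\ge4$. Since $\beta_k$ is bounded and deterministic,
$$Y_{k+1}\ge Y_k-C\beta_kY_k+\beta_k^2\ge Y_k-C'Y_k^2.$$
By (8) and (9), $u_+\ge u/2$ when $u\ge0$, and $u_-\le u/2$ when $u\le0$. So we also have $Y_{k+1}\ge\min\{p,q\}Y_k/4$.

Use the first bound when $Y_k\le1/(2C')$ and the second otherwise. In both cases $1/Y_{k+1}\le1/Y_k+C''$. Since $Y_1=\lambda^{-2}$ and $\|x^k-x^*\|^2\ge u_k^2$, the proposition follows. ∎
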